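# Trees versus Arbitrary Distribution Sensitive Hashes: Tight worst-case bounds for every block length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how much is lost by building a distribution sensitive hash from a decision tree. The TreeDSH scheme of Davoodi, Baweja and Mohimani reads one symbol at each node and is optimal among such trees. Here we compare it, and its version reading $k$ symbols at each node, with the best hash of any kind. Let $F_k(\rho)$ be the worst query exponent of these trees over all joint distributions whose optimal exponent is at most $\rho$. We prove that, up to absolute constants, $F_k(\rho)$ equals $\rho+\sqrt{\rho/k}$ and $1-F_k(\rho)$ equals $\delta/\log(e+1/(k\delta))$, where $\delta=1-\rho$. In particular, TreeDSH satisfies a tight Cheeger inequality that does not depend on the alphabets. As $k$ grows, $F_k(\rho)$ converges to exactly $2\rho/(1+\rho)$, which is larger than $\rho$, and alphabets of size four already force this loss. For symmetric distributions the loss disappears uniformly.

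## 1 Introduction

Suppose that a query must be matched with one of $N$ classes, all of which are long strings. The coordinates of the query and of its true class are independent samples from a known joint distribution $P$, called the source. The other classes are independent of the query. A distribution sensitive hash maps queries and classes to buckets. If true pairs collide with probability $\alpha$ and independent pairs with probability $\beta$, then concatenation and repetition give query time

$$N^{\log\alpha/\log\beta+o(1)}.$$

Davoodi, Baweja and Mohimani [1] construct such hashes from decision trees. Each node partitions the two alphabets and routes a string according to its next symbol. They determine the best exponent $\lambda(P)$ of these trees. It can exceed the best exponent $\rho^*(P)$ of all hashes. For uniform bits that agree with probability $p>1/2$, trees give $\log_2(1/p)$, while Dubiner's codes [2] give $(1-p)/p$.

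How large can the gap be, and does reading a few symbols at a time close it? Let $\lambda_k(P)$ be the best exponent of trees that read $k$ symbols at each node, and put

$$F_k(\rho)=\sup\{\lambda_k(P):\rho^*(P)\le\rho\}.$$

The supremum is over all sources on all finite alphabets.

**Theorem 1** For all $k\ge1$ and $0<\rho<1$, with absolute implied constants,

$$F_k(\rho)\asymp\rho+\sqrt{\frac{\rho}{k}},\qquad 1-F_k(\rho)\asymp\frac{1-\rho}{\log\left(e+\frac1{k(1-\rho)}\right)}.$$

Thus TreeDSH always satisfies $\rho^*\le\lambda\le C\sqrt{\rho^*}$. Its saving $1-\lambda$ over brute force is always within a logarithmic factor of the best possible saving. Neither guarantee can be improved beyond constants.

For each fixed source, $\lambda_k(P)$ decreases to $\rho^*(P)$. The second theorem determines exactly how far this convergence is from uniform.

**Theorem 2** For every $0<\rho<1$ there is a constant $C_\rho$ such that, for all $k\ge1$,

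$$\frac{2\rho}{1+\rho}\le F_k(\rho)\le\frac{2\rho}{1+\rho}+C_\rho\sqrt{\frac{\log 2k}{k}}.$$

The lower bound holds already for $4\times4$ sources. In contrast, every symmetric source with $\rho^*(P)\le\rho$ satisfies $\lambda_k(P)\le\rho+C_\rho\sqrt{\log(2k)/k}$.

Section 2 contains the definitions. Section 3 relates trees to rectangles, and arbitrary hashes to hypercontractivity. Sections 4, 5 and 6 prove the guarantees for small exponents, for exponents near one, and for long blocks. Section 7 constructs the matching sources and completes both proofs.

### 1.1 Related work

Dubiner [2] characterizes the asymptotic cost of bucketing a fixed source by an information function. Hypercontractivity gives lower bounds for locality sensitive hashing, and Ahle and Knudsen [3] use it to analyze optimal set similarity search. ForestDSH [4] extends TreeDSH by letting a point enter several buckets of one tree. Our lower bounds concern the model of [1], where each point reaches one leaf. Constructions based on typical sequences approach the optimal exponent at a block length that depends on the source. To our knowledge, no source-independent upper bound on $\lambda_k$ in terms of $\rho^*$ was known, and Theorem 2 shows that this dependence is unavoidable.

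Small-set expansion is known to bound hypercontractive norms of spectral projectors [5, 6]. Those bounds exceed one, so they deteriorate under products, whereas comparison with arbitrary hashes requires norm exactly one. Hermon and Peres [7] characterize the log-Sobolev constant by Dirichlet eigenvalues. Our parameter $\kappa$ is essentially the reciprocal of their $\kappa_{\rm discrete}$. Lemma 5 is a counterpart of their characterization for a single step of a kernel. Its proof uses the slicing method of [8] and the entropy duality of [9].

Lemma 4 applies the usual Cheeger rounding to a tensor power, as Alon and Klartag do in [10]. The resulting factor $\sqrt k$, and the circle in Example 2, go back to Raz's counterexample to strong parallel repetition [11]. That example also uses Nash's Fourier argument [12] and the subadditivity idea of Kindler and O'Donnell [13]. Rothaus [14] removes the defect from a log-Sobolev inequality using a spectral gap, at a cost that does not vanish with the defect. The exact limit in Theorem 2 needs a vanishing cost for hypercontractivity, which Lemma 7 provides.

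**Notation:** Logarithms are natural, and $P^k$ is the $k$-fold product of $P$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. Norms are taken with respect to the relevant probability measure.

## 2 Definitions

**Definition 1 (Sources)** A source is the law $P$ of a pair $(X,Y)$ on a finite set $A\times B$, with positive marginals $P_X,P_Y$. Put $Q=P_X\otimes P_Y$. The source is symmetric if $A=B$ and $P(a,b)=P(b,a)$. For a rectangle $I\times J$ we write

$$p=P(I\times J),\qquad x=P_X(I),\qquad y=P_Y(J).$$

**Definition 2 (Hashes)** A hash is a pair of maps $h_X:A^S\to\mathbb N$ and $h_Y:B^S\to\mathbb N$, for any $S$. Its collision probabilities under $P^S$ and $Q^S$ are $\alpha$ and $\beta$. The exponent $\rho^*(P)$ is the largest $\rho\in[0,1]$ such that every hash satisfies $\alpha\le\beta^\rho$. By Jensen's inequality, random families of hashes satisfy the same bound.

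**Definition 3 (Trees)** A split is a pair of partitions $A=\bigsqcup_i I_i$ and $B=\bigsqcup_i J_i$, with empty parts allowed. It is trivial if some cell $I_i\times J_i$ equals $A\times B$. With $p_i=P(I_i\times J_i)$ and $q_i=x_iy_i$, put

$$Z(\mu)=\sum_{i:\,p_i>0}p_i^\mu q_i^{1-\mu}.$$

This function is convex, $Z(1)\le1$, and $Z(0)<1$ for every nontrivial split.

A tree hash is given by a finite rooted tree with a split at each internal node. Each split is applied to the next unread coordinate, and the hash value is the leaf reached. The exponent $\lambda(P)$ is the largest $\lambda\in[0,1]$ such that every tree hash satisfies $\alpha\le\beta^\lambda$. Finally, $\lambda_k(P)=\lambda(P^k)$.

A node may ignore part of its block, and every hash is a tree of depth one for some $P^k$. Hence $\lambda_k(P)$ decreases to $\rho^*(P)$.

**Definition 4 (Hypercontractivity)** For $0\le w\le1$, let

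$$M_w(P)=\max_{f,g\ne0}\frac{\mathbb E f(X)g(Y)}{\|f\|_{1+w}\|g\|_{1+w}}.$$

The maximum is attained on nonnegative functions. It is continuous and nonincreasing in $w$, and $M_1=1$. Let $v(P)$ be the least $w$ with $M_w=1$, and put $\sigma(P)=(1-v)/(1+v)$.

We use the standard identity $M_w(P^k)=M_w(P)^k$, which follows from Minkowski's inequality and product test functions [15].

## 3 Trees, rectangles and hypercontractivity

The first lemma restates Lemmas 2 and 3 of [1]. Appendix A gives a proof that also covers cells with $p_i<q_i$.

**Lemma 1** Let $0\le\ell<1$ and $\mu=1/(1-\ell)$. Then $\lambda(P)\ge\ell$ if and only if every split satisfies $Z(\mu)\le1$.

**Lemma 2** With $\lambda=\lambda(P)$, every rectangle satisfies

$$p\le(x+y-p)\min(x,y)^\lambda,\tag{1}$$

$$p\le(xy)^\lambda,\tag{2}$$

$$p\le2(xy)^{1/(2-\lambda)}.\tag{3}$$

*Proof of Lemma 2.* We first show that $p\le(xy)^\lambda(x+y-p)^{1-\lambda}$. This is clear if $p\le xy$ or $\lambda=0$. Otherwise the complementary cell $I^c\times J^c$ also has $P$-mass larger than its $Q$-mass. For $\ell<\lambda$, Lemma 1 applied to these two cells gives

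$$p^\mu(xy)^{1-\mu}+(1-x-y+p)\le1.$$

Letting $\ell\uparrow\lambda$ proves the claim.

Now (1) and (2) follow from $\max(x,y)\le x+y-p\le1$. For (3), take the geometric mean of $p\le2\max(x,y)\min(x,y)^\lambda$ and $p\le\min(x,y)$, giving the first bound weight $1/(2-\lambda)$. ∎

**Lemma 3** $\sigma(P)\le\rho^*(P)$.

*Proof of Lemma 3.* This is the standard hypercontractive lower bound. Since $M_v(P^S)=1$, the buckets of any hash satisfy $p_i\le(x_iy_i)^{(1+\sigma)/2}$. By Hölder's inequality,

$$\alpha\le\Big(\sum x_iy_i\Big)^\sigma\Big(\sum x_i\Big)^{(1-\sigma)/2}\Big(\sum y_i\Big)^{(1-\sigma)/2}=\beta^\sigma.\qquad∎$$

## 4 Complexity of TreeDSH for small exponents

Let $V=A\sqcup B$ and $\pi=(P_X+P_Y)/2$. Let $(V_1,V_2)$ be the pair $(X,Y)$ in uniformly random order. For functions on $V$, put

$$K(f,g)=\mathbb Ef(V_1)g(V_2),\qquad \mathcal E(f)=\|f\|_2^2-K(f,f)=\tfrac12\mathbb E\big(f(V_1)-f(V_2)\big)^2.$$

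**Definition 5** Let $\kappa(P)$ be the largest $\kappa\in[0,1]$ such that

$$K(f,g)\le\pi(\Omega)^\kappa\|f\|_2\|g\|_2\tag{4}$$

whenever $f$ and $g$ vanish outside a set $\Omega$ with $\pi(\Omega)\le1/2$.

Lemma 4 builds a good tree when $\kappa$ is small. Lemma 5 shows, through Lemma 3, that no good hash exists otherwise.

**Lemma 4** $\lambda_k\le2\kappa+4\sqrt{\kappa/k}$. In particular, $\rho^*\le2\kappa$.

**Lemma 5** $\kappa\le C\sigma$.

### 4.1 Proof of Lemma 4

Assume $\kappa<1$. By finiteness and the Perron–Frobenius theorem, equality holds in (4) for some $\Omega$ and some nonzero $f=g\ge0$. Put $m=\pi(\Omega)$. Normalize the restrictions of $f$ to $A$ and $B$ in $L^2$, and let $F,G$ be their $k$-th tensor powers. Then

$$\gamma:=\mathbb EFG\ge m^{\kappa k},$$

and one of $F,G$ has support of measure at most $m^k$. By Cauchy–Schwarz,

$$d:=\tfrac12\mathbb E|F^2-G^2|\le\sqrt{1-\gamma^2}.$$

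The rectangles $\{F^2>t\}\times\{G^2>t\}$ satisfy

$$\int_0^\infty p_t\,dt=1-d,\qquad\int_0^\infty(x_t+y_t-p_t)\,dt=1+d.$$

Integrating (1) for $P^k$ therefore gives

$$m^{k\lambda_k}\ge\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}=e^{-2\operatorname{arccosh}(1/\gamma)}.$$

Differentiation shows that $\operatorname{arccosh}(e^\xi)\le\xi+\sqrt{2\xi}$ for $\xi\ge0$. Take $\xi=\kappa k\log(1/m)$ and use $\log(1/m)\ge\log2$. ∎

### 4.2 Proof of Lemma 5

Assume $\kappa>0$. Let $R\ll P$ be a probability distribution. Write $\nu=(R_X+R_Y)/2=h^2\pi$ with $h\ge0$, and put

$$H=\int\log h^2\,d\nu=\tfrac12\big(D(R_X\|P_X)+D(R_Y\|P_Y)\big),\qquad\Delta=D(R\|P)-H.$$

Here $D$ denotes relative entropy. We show that

$$\kappa H\le C\Delta.\tag{5}$$

We have $\Delta=\sum R(a,b)\log\frac{R(a,b)}{h(a)h(b)P(a,b)}$. Symmetrize this sum and apply the inequality $r\log(r/s)\ge r\chi+r-se^\chi$ to each term. For every $\chi:V\to\mathbb R$ this gives $\Delta\ge\int\chi\,d\nu+1-K(e^\chi h,h)$. Consequently,

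$$\mathcal E(h)\le\Delta,\qquad\int\chi\,d\nu\le\Delta+K\big((e^\chi-1)h,h\big).\tag{6}$$

*Small values of $h$.* Apply (4) to the positive and negative parts of $h$ minus a median. This gives $\mathcal E(h)\ge(1-2^{-\kappa})\operatorname{Var}_\pi h$. Since $h\ge0$ and $\|h\|_2=1$, we have $\|h-1\|_2^2\le2\operatorname{Var}_\pi h$. Thus

$$\kappa\|h-1\|_2^2\le4\Delta.\tag{7}$$

*Intermediate values.* For $j\ge1$, let $h_j=\min((h-2^j)_+,2^j)$. Its support has measure at most $4^{-j}$. Also $\sum_j|h_j(a)-h_j(b)|\le|h(a)-h(b)|$. By (4),

$$\Delta\ge\sum_{j\ge1}\mathcal E(h_j)\ge\sum_{j\ge1}(1-4^{-j\kappa})\,4^j\,\pi(h\ge2^{j+1}).$$

With $U=\kappa\log h^2$, it follows that

$$\int_{h\ge4}\min(1,U)\,d\nu\le C\Delta.\tag{8}$$

*Large values.* Let $\Omega_t=\{U>t\}$ and $t\ge6$. By Markov's inequality, $\pi(\Omega_{t/2})\le e^{-t/(2\kappa)}\le1/2$. Moreover, $h\le e^{t/(4\kappa)}$ outside $\Omega_{t/2}$, while $h\ge e^{t/(2\kappa)}$ on $\Omega_t$. Splitting the second argument along $\Omega_{t/2}$ gives

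$$K(h1_{\Omega_t},h)\le e^{-t/2}\nu(\Omega_{t/2})+e^{-t/(4\kappa)}\nu(\Omega_t)\le2e^{-t/4}\nu(\Omega_3).$$

By (8), $\nu(\Omega_3)\le C\Delta$. Taking $\chi=(U-6)_+/8$ in (6), we obtain

$$\frac18\int(U-6)_+\,d\nu\le\Delta+\frac18\int_6^\infty e^{(t-6)/8}K(h1_{\Omega_t},h)\,dt\le C\Delta.\tag{9}$$

To combine the three ranges, write

$$H=\int(h^2\log h^2-h^2+1)\,d\pi\le C\|h-1\|_2^2+\frac1\kappa\int_{h\ge4}U\,d\nu.$$

On $\{h\ge4\}$ we have $U\le6\min(1,U)+(U-6)_+$. Hence (7)–(9) prove (5).

Take $C\ge1$ in (5) and define $w$ by $1+w=2/(1+\kappa/C)$. Then (5) reads

$$D(R_X\|P_X)+D(R_Y\|P_Y)\le(1+w)D(R\|P).$$

For $f,g\ge0$ with $\mathbb Efg>0$, choose $R=fgP/\mathbb Efg$. The Gibbs variational inequality gives

$$\log\mathbb Efg=\mathbb E_R\log f+\mathbb E_R\log g-D(R\|P)\le\log\|f\|_{1+w}+\log\|g\|_{1+w}.$$

Thus $M_w=1$ and $\sigma\ge\kappa/C$. ∎

## 5 Complexity of TreeDSH for exponents near one

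**Lemma 6** If $\eta>0$ and $\lambda_k\ge1-\eta$, then $1-\rho^*\le C\theta$, where $\theta=\eta\log(e+1/(k\eta))$.

### 5.1 Proof of Lemma 6

We may assume that $\eta$, and hence $\theta$, is smaller than a suitable absolute constant. By Lemma 3, it suffices to prove $v(P)\le C\theta$. We use the weighted arithmetic–geometric mean inequality

$$x^{1-\eta}y^\eta\le(1-\eta)xb^\eta+\eta yb^{\eta-1}\qquad(b>0).\tag{10}$$

*Step 1: a norm close to one.* Let $f\ge0$ on $A^k$ have $\|f\|_{1+2\eta}=1$, and put $x(t)=\Pr(f>t)$. Then

$$\int_0^\infty x(t)\max(1,t)^{2\eta}\,dt\le\frac1{1+2\eta}+\int_0^1(1-t^{2\eta})\,dt=1.$$

Using (10) with $y=1$ and $b=\max(1,t)^2$ gives $\int_0^\infty x(t)^{1-\eta}dt\le1+2\eta$. Integrating (2) over pairs of level sets now gives $M_{2\eta}(P^k)\le(1+2\eta)^2$. Therefore

$$M_{2\eta}(P)\le e^{4\eta/k}.\tag{11}$$

Define $\Theta$ on $[-1,\infty)$ by

$$(1+t)^{1+2\eta}=1+(1+2\eta)\big(t+2\eta\Theta(t)\big).$$

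Then $\Theta(0)=\Theta'(0)=0$ and $\Theta''(t)=(1+t)^{2\eta-1}$. Hence $\Theta(t)\asymp t^2$ on $[-1,1]$. For $t\ge0$ and $a\ge1$, we also have $\Theta'(t)\ge\log(1+t)$ and $\Theta(at)\le a^2\Theta(t)$.

For $\phi\ge-1$, Bernoulli's inequality gives $\|1+\phi\|_{1+2\eta}\le1+\mathbb E\phi+2\eta\,\mathbb E\Theta(\phi)$. If $\mathbb E\Theta(\phi)\le1$, then $\mathbb E\phi\le C$ by Jensen's inequality. Thus (11) implies

$$\operatorname{Cov}(\phi(X),\psi(Y))\le\frac{C\eta}k\quad\text{if }\phi,\psi\ge-1\text{ and }\mathbb E\Theta(\phi),\mathbb E\Theta(\psi)\le\frac1k.\tag{12}$$

*Step 2: reduction to opposite tails.* Let $f=1+\phi$ and $g=1+\psi$ be nonnegative functions on $A$ and $B$ with mean one. Put

$$d=\frac{\log\mathbb Ef^{1+2\eta}+\log\mathbb Eg^{1+2\eta}}{2\eta}.$$

The function $z^{-1}\log\mathbb Ef^{1+z}$ is nondecreasing. Hence $\log(\|f\|_{1+w}\|g\|_{1+w})\ge wd/2$ for $2\eta\le w\le1$. It therefore suffices to prove

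$$\log\mathbb Efg\le C\theta d.\tag{13}$$

Fix a small absolute constant $c_0$. If $d\ge c_0/k$, then (13) follows from (11), and the case $d=0$ is trivial. Otherwise $\mathbb E\Theta(\phi)+\mathbb E\Theta(\psi)\le2d$. Put $t_0=\sqrt{kd/c_0}<1$, and write

$$\phi=\phi_0+\phi_+-\phi_-,\qquad\phi_\pm=(\pm\phi-t_0)_+.$$

Decompose $\psi$ in the same way.

Each of $\pm\phi_0/t_0$ and $\phi_\pm/t_0$ is at least $-1$, and its mean $\Theta$-value is at most $Cd/t_0^2=Cc_0/k$. For small $c_0$ these functions satisfy the hypotheses of (12), and $\Pr(|\phi|>t_0)\le1/(4k)$. The same holds for $\psi$.

Seven of the nine terms in the expansion of $\operatorname{Cov}(\phi,\psi)$ are therefore at most $Ct_0^2\eta/k\le C\eta d$. The remaining terms are $-\operatorname{Cov}(\phi_+,\psi_-)$ and $-\operatorname{Cov}(\phi_-,\psi_+)$. By symmetry, we need only bound the first by $C\theta d$.

*Step 3: the opposite tails.* For $s\ge t_0$ and $t_0\le t\le1$, take $I=\{\phi>s\}$ and $J=\{\psi<-t\}$. Their measures $x=x(s)$ and $y=y(t)$ are at most $1/(4k)$. With $\gamma=xy-p$,

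$$-\operatorname{Cov}(\phi_+,\psi_-)=\iint\gamma\,ds\,dt.$$

Suppose $\gamma>0$. In $P^k$, consider the rectangle on which some $X$-coordinate lies in $I$ and no $Y$-coordinate lies in $J$. Its masses satisfy $x'y'\le kx$ and

$$p'-x'y'=\big((1-x)(1-y)\big)^k-\big((1-x)(1-y)-\gamma\big)^k\ge k\gamma/2.$$

The function $z^{1-\eta}-z$ increases on $[0,1/4]$, so (2) gives $\gamma\le2(k^{-\eta}x^{1-\eta}-x)$.

If $y>\eta$, then $k^{-\eta}\le e^\theta y^\eta$ and we can apply (10). If $y\le\eta$, then simply $\gamma\le\eta x$. In all cases, for every $b\ge1$,

$$\gamma\le2x(e^\theta b^\eta-1)+6\eta yb^{\eta-1}.\tag{14}$$

The same bound holds with $x$ and $y$ exchanged.

On the region $t\le s$, take $b=(s/t)^2$. Direct integration gives

$$\int_0^{\min(s,1)}\big(e^\theta(s/t)^{2\eta}-1\big)dt\le C\theta\,\Theta'(s),\qquad\int_t^\infty(t/s)^{2-2\eta}ds\le2t.$$

This region contributes at most

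$$C\theta\int_0^\infty x(s)\Theta'(s)\,ds+C\eta\int_0^1t\,y(t)\,dt\le C\theta d.$$

On the region $s<t\le1$, the exchanged form of (14) with $b=(t/s)^2$ gives the same bound. Since $\log\mathbb Efg\le\operatorname{Cov}(\phi,\psi)$, this proves (13). ∎

## 6 Complexity of TreeDSH with long blocks

Lemma 7 says that the norm $M_w$ grows at least quadratically once $w$ falls below its critical value, at a rate independent of the alphabets. Lemma 8 uses this growth to obtain good rectangles from blocks of bounded length.

**Lemma 7** For $0<v_0\le v_1<1$ there is $c=c(v_0,v_1)>0$ with the following property. If $v=v(P)\in[v_0,v_1]$ and $0<\varepsilon\le v$, then

$$\log M_{v-\varepsilon}(P)\ge c\varepsilon^2.$$

**Lemma 8** Let $0<\rho<1$ and $\sigma(P)\le\rho$. Then

$$\lambda_k(P)\le\frac{2\rho}{1+\rho}+C_\rho\sqrt{\frac{\log2k}{k}}.$$

If $P$ is symmetric, $2\rho/(1+\rho)$ can be replaced by $\rho$.

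### 6.1 Proof of Lemma 7

Constants in this proof may depend on $v_0,v_1$. By monotonicity of $M_w$, we may assume that $\varepsilon$ is small, and in particular at most $v_0/2$. Put

$$w=v-\varepsilon,\qquad u=v-\varepsilon/2,\qquad\tau=\log M_w.$$

Suppose that $\tau\le c_*\varepsilon^2$ for a sufficiently small $c_*$. None of the constants below depends on $c_*$. Let $f,g\ge0$ attain $M_u\in(1,2]$, with $\|f\|_{1+u}=\|g\|_{1+u}=1$.

*Step 1: the maximizers are nearly constant.* We have $1<\mathbb Efg\le e^\tau\|f\|_{1+w}$. Put $F=f^{1+u}$, so $\mathbb EF=1$. The ratio $(1+w)/(1+u)$ lies in $[1/2,1-\varepsilon/4]$, so Hölder's inequality gives

$$e^{-2\tau}\le\mathbb EF^{(1+w)/(1+u)}\le(\mathbb E\sqrt F)^{\varepsilon/2}.$$

Hence $\mathbb E(\sqrt F-1)^2\le8\tau/\varepsilon$ and $\mathbb E|F-1|\le6\sqrt{\tau/\varepsilon}$. Both $|f-1|$ and $|f-1|^{1+u}$ are at most $|F-1|$. The same argument applies to $g$.

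Put $\phi=f/\mathbb Ef-1$, $\psi=g/\mathbb Eg-1$ and $\Gamma_r=\max(\|\phi\|_r,\|\psi\|_r)$. Then

$$\Gamma_1\le C\sqrt{c_*\varepsilon},\qquad\Gamma_{1+u}\le Cc_*^{1/4}.\tag{15}$$

Also $\Gamma_r>0$, because $M_u>1$.

*Step 2: their fourth moments are controlled.* Let $Tf=\mathbb E[f(X)\mid Y]$. This operator has norm $M_u\le2$ from $L^{1+u}$ to $L^{(1+u)/u}$. Applying this to $|\phi|^{r/(1+u)}$ and using Jensen's inequality gives

$$\|T\phi\|_{r/u}\le2\|\phi\|_r\qquad(r\ge1+u).$$

Since $g$ is a maximizer, equality in Hölder's inequality gives $g^u\propto Tf$. Thus $1+\psi=G/\mathbb EG$, where $G=(1+T\phi)^{1/u}$ and $\mathbb EG\ge1$. Therefore

$$\|\psi\|_r\le2\|G-1\|_r\le C\big(\|T\phi\|_r+\|T\phi\|_{r/u}^{1/u}\big).$$

The analogous estimate holds for $\phi$. With $r_j=(1+u)u^{-j}$, we obtain, for some $C_1\ge1$,

$$\Gamma_r\le C_1\big(\Gamma_{r_j}+\Gamma_r^{1/u}\big)\qquad(r_j\le r\le r_{j+1}).$$

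Since $1/u\ge1/v_1>1$, this excludes the value $\Gamma_r=3C_1\Gamma_{r_j}$ whenever $\Gamma_{r_j}$ is small enough. The function $r\mapsto\Gamma_r$ is continuous, so $\Gamma_{r_{j+1}}\le3C_1\Gamma_{r_j}$.

A bounded number of steps reaches $r_j\ge4$, and (15) supplies the required smallness at each step. Hence $\Gamma_4\le C\Gamma_{1+u}\le C\Gamma_2$. Combining this with $\Gamma_2\le\Gamma_1^{1/3}\Gamma_4^{2/3}$ and (15) gives

$$\Gamma_4\le C\Gamma_2,\qquad\Gamma_2\le C\sqrt{c_*\varepsilon}.\tag{16}$$

*Step 3: amplification.* Put $s^2=(\mathbb E\phi^2+\mathbb E\psi^2)/2$, $\hat\phi=\phi/s$ and $\hat\psi=\psi/s$. By (16), these functions have bounded fourth moments. For $z\in[0,1]$, the function $|1+\xi|^{1+z}$ differs from its cubic Taylor polynomial at zero by at most $C\xi^4$, for all real $\xi$. Thus, for $|t|$ below a constant,

$$L_z(t):=\log\frac{\mathbb E(1+t\hat\phi)(1+t\hat\psi)}{\|1+t\hat\phi\|_{1+z}\|1+t\hat\psi\|_{1+z}}=(\gamma-z)t^2+z(1-z)bt^3+O(t^4).$$

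Here $\gamma=\mathbb E\hat\phi\hat\psi$ and $b=(\mathbb E\hat\phi^3+\mathbb E\hat\psi^3)/6$. Let $C_2\ge1$ bound the constant in the error term. Since $L_u(s)=\log M_u>0$ and $L_w(\pm t)\le\tau$,

$$\gamma-u+u(1-u)|b|s\ge-C_2s^2,\qquad\gamma-w+w(1-w)|b|t\le\frac\tau{t^2}+C_2t^2.$$

Choose $t=\sqrt{\varepsilon/(8C_2)}$. By (16), $t\ge2s$ when $c_*$ is small, and then $w(1-w)t\ge u(1-u)s$. Subtraction gives $\varepsilon/2\le\tau/t^2+2C_2t^2$. Hence $\tau\ge\varepsilon^2/(32C_2)$, a contradiction for small $c_*$. ∎

### 6.2 Proof of Lemma 8

If $2\kappa\le\rho$, Lemma 4 gives $\lambda_k\le\rho+4/\sqrt k$, which suffices. Otherwise $c\rho\le\sigma\le\rho$ by Lemma 5. Then Lemma 7 applies with a constant $c_\rho$ depending only on $\rho$.

We claim that if $a\le1$ and every rectangle of $P^k$ satisfies $p\le2(xy)^a$, then

$$a\le\frac{1+\rho}2+C_\rho\sqrt{\frac{\log2k}k}.\tag{17}$$

Write $a=1/(1+v)+2d$. Since $1/(1+v)=(1+\sigma)/2$, we may assume $d>0$. Define $w$ by $1/(1+w)=a-d$, so that $v-w\ge d$. If $f\ge0$ and $\|f\|_{1+w}=1$, Markov's inequality gives

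$$\int_0^\infty\Pr(f>t)^a\,dt\le1+\int_1^\infty t^{-a/(a-d)}dt\le\frac1d.$$

Integration over pairs of level sets gives $M_w(P)^k\le2/d^2$. By Lemma 7, $c_\rho kd^2\le\log(2/d^2)$, which proves (17).

By (3), we may take $a=1/(2-\lambda_k)$. Solving (17) for $\lambda_k$ gives the first assertion.

Now let $P$ be symmetric, and let $I\times J$ be a rectangle of $P^k$. In $P^{2k}$, use $I\times J$ as the set of $X$-strings and $J\times I$ as the set of $Y$-strings. This rectangle has joint mass $p^2$ and both marginals equal to $xy$. By (1), $p^2\le2(xy)^{1+\lambda_{2k}}$. Thus (17) applies with $a=(1+\lambda_{2k})/2$. This proves the second assertion for even block lengths. Odd lengths follow by monotonicity, and length one is trivial. ∎

**Remark 1** All our upper bounds on $\lambda_k$ use trees only through Lemma 2. They therefore hold for trees in which every node has two children.

## 7 Constructing worst-case sources

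### 7.1 Two scales of sparsity

For $0<\ell<1$, let $W_\varepsilon$ be the binary source

$$W_\varepsilon=\begin{bmatrix}1-\varepsilon^{1-\ell}&0\\ \varepsilon^{1-\ell}-\varepsilon&\varepsilon\end{bmatrix},$$

with rows indexed by $X\in\{0,1\}$ and columns by $Y\in\{0,1\}$.

**Lemma 9** Fix a source $P_0$, an integer $k$, and $0<\ell'<\min(\ell,\lambda_k(P_0))$. Then $\lambda_k(P_0\otimes W_\varepsilon)\ge\ell'$ for all sufficiently small $\varepsilon$.

*Proof of Lemma 9.* Constants here may depend on everything except $\varepsilon$. Every atom of $W_\varepsilon$ satisfies $p\le2xy^\ell$ for small $\varepsilon$. The alphabets are fixed, so every rectangle of $(P_0\otimes W_\varepsilon)^k$ satisfies $p\le Cxy^\ell$. With $\mu=1/(1-\ell')$ and $\zeta=\mu(\ell-\ell')>0$, this gives

$$p^\mu(xy)^{1-\mu}\le Cxy^\zeta.\tag{18}$$

Call a block common if all its $W_\varepsilon$-components are zero. The other blocks have total mass $o(1)$. There are finitely many splits, up to relabeling and empty cells, so we may fix one. Its restriction to common blocks is a split of $P_0^k$.

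By (18), a cell lacking common blocks on either side contributes $o(1)$ to $Z(\mu)$. Hence $Z(\mu)$ converges to the corresponding value for the restricted split.

If the restricted split is nontrivial, this limit is less than one. Indeed, its function $Z$ is convex, is less than one at zero, and is at most one at some point beyond $\mu$, by Lemma 1.

If the restricted split is trivial, one cell contains all common blocks on both sides. Let $x,y=o(1)$ be the masses of the complements of its two sides. Its $Q$-mass is $q_0=(1-x)(1-y)$, and its $P$-mass is at most $q_0+Cxy^\ell$. Applying (18) to the other cells gives

$$Z(\mu)\le1-x+Cx(y^\ell+y^\zeta)\le1.$$

In both cases Lemma 1 applies. ∎

**Example 1** Fix $k$ and $\rho$, and put $\ell=2\rho/(1+\rho)$. Consider the $4\times4$ source

$$P=W_\varepsilon^{\mathsf T}\otimes W_{\varepsilon^n}.$$

Let $\ell'<\ell$. Transposition preserves $\lambda_k$, and a one-letter source has $\lambda_k=1$. So two applications of Lemma 9 give $\lambda_k(P)\ge\ell'$, if $\varepsilon$ is first chosen small and $n$ is then chosen large.

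Longer blocks can balance the two factors. In $P^{nm}$, require on both sides that all $nm$ first components, and the first $m$ second components, equal one. With $z=\varepsilon^{nm}$, this rectangle has $p=z^2$ and $x=y=z^{2-\ell}$. By (1) and $\lambda_{nm}\ge\rho^*$,

$$z^\ell/2\le z^{(2-\ell)\rho^*(P)}.$$

Letting $m\to\infty$ gives $\rho^*(P)\le\ell/(2-\ell)=\rho$. Therefore

$$F_k(\rho)\ge\frac{2\rho}{1+\rho}.\tag{19}$$

### 7.2 Small noise on a circle

**Example 2** Put $s=\sqrt{\rho/80}$. Let $X$ be uniform on $\mathbb T=\mathbb R/\mathbb Z$, and let $Y=X+sG$ for an independent standard Gaussian $G$. The source $P$ records which of $n$ equal arcs contain $X$ and $Y$, where $n$ is large and even.

For $f(t)=(\sin2\pi t)_+$ we have $\mathbb E(f(X)-f(Y))^2\le s^2\|f'\|_2^2=4\pi^2s^2\|f\|_2^2$. Average $f$ over the arcs and use it on both alphabets in (4). For large $n$ this gives $2^{-\kappa}\ge1-20s^2$. Hence $\kappa\le40s^2$, and $\rho^*(P)\le\rho$ by Lemma 4.

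To bound $\lambda_k$, let $I\subset\mathbb T^k$ have measure $x=e^{-L}\le1/2$. For $k$ independent copies of $(X,Y)$, put

$$a_s=\Pr(Y\in I\mid X\in I)=\frac1x\sum_{\xi\in\mathbb Z^k}|\widehat{1_I}(\xi)|^2e^{-2\pi^2s^2|\xi|^2}.$$

For every $t>0$, the number of $\xi$ with $|\xi|\le R$ is at most

$$e^{tR^2}\Big(\sum_{j\in\mathbb Z}e^{-tj^2}\Big)^k\le e^{tR^2+2k/t}.$$

Take $t=\sqrt k/R$ and $R=L/(6\sqrt k)$, so that this bound equals $e^{L/2}$. Using $|\widehat{1_I}|\le x$ inside the ball and Parseval's identity outside, we get for every $s>0$

$$a_s\le e^{-L/2}+e^{-s^2L^2/(2k)}.\tag{20}$$

Let $u=sL/\sqrt k$. If $u\ge2$, then $s\le1/2$ gives $a_s\le2e^{-u}\le e^{-u/2}$.

If $u<2$, take $j=\lceil2/u\rceil\le4/u$. By (20), $a_{js}\le2^{-1/2}+e^{-2}<0.85$. Each consecutive pair in $X,X+sG,\dots,X+jsG$ has the law of $(X,Y)$. A union bound gives $1-a_{js}\le j(1-a_s)$, so $1-a_s\ge u/27$.

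In both cases $a_s\le x^{2\ell}$, where $\ell=s/(54\sqrt k)$. For a set of measure $x>1/2$, apply this bound to its complement:

$$x-\Pr(X,Y\in I)\ge(1-x)(1-2^{-2\ell})\ge\ell(1-x)\ge x-x^{1+\ell}.$$

Thus $\Pr(X,Y\in I)\le x^{1+\ell}$ for every measurable $I$.

The kernel is positive semidefinite, so every rectangle satisfies $p\le(xy)^{(1+\ell)/2}$. Every split of $P^k$ therefore has $Z(1/(1-\ell))\le\sum\sqrt{x_iy_i}\le1$. By Lemma 1,

$$F_k(\rho)\ge\frac1{500}\sqrt{\frac\rho k}.\tag{21}$$

### 7.3 Disjoint sparse sets

**Example 3** Put $w=(1-\rho)/2$, suppose that $z=kw\le1/16$, and let

$$P=\begin{bmatrix}1-2w&w\\ w&0\end{bmatrix}.$$

Test Definition 4 on $1+t(X-w)$ and $1-t(Y-w)$, and let $t\to0$. This gives $v\ge w/(1-w)$, so $\sigma\le\rho$. Since $P$ is symmetric, Lemma 8 gives $\rho^*(P)\le\rho$.

Put $\mu=\log(1/z)/(8w)\ge1$. Write $|a|$ for Hamming weight. The likelihood ratio $r=P^k/Q^k$ satisfies

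$$r(a,b)^\mu\le(1-w)^{-\mu(|a|+|b|)}\le z^{-(|a|+|b|)/4}.$$

For a set $I$ of blocks, let $\tilde x=\sum_{a\in I}P_X^k(a)z^{-|a|/4}$, and define $\tilde y$ similarly. By Jensen's inequality, a cell contributes at most $\tilde x\tilde y$ to $Z(\mu)$. If $I$ omits the zero block, then $x\le z$, and Cauchy–Schwarz gives

$$\tilde x^2\le x\big((1+wz^{-1/2})^k-1\big)\le2\sqrt z\,x\le\frac x2.\tag{22}$$

In particular, $\tilde x\le1/4$.

If a split puts the two zero blocks in different cells, then $Z(\mu)\le\frac14+\frac14+\frac1{16}<1$.

Otherwise, let $p,x,y,\tilde x,\tilde y$ refer to the complements of the two sides of the cell containing the zero blocks. This cell has $Q$-mass $q_0=(1-x)(1-y)$ and $P$-mass $q_0+p-xy$. From $\mu(r-1)\le r^\mu$ we get $\mu(p-xy)\le\tilde x\tilde y$. Its contribution is therefore at most $q_0e^{\tilde x\tilde y/q_0}\le q_0+2\tilde x\tilde y$. The other cells contribute at most $\tilde x\tilde y$ in total. Using $xy\le\tilde x\tilde y$ and (22),

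$$Z(\mu)\le1-x-y+4\tilde x\tilde y\le1-x-y+2\sqrt{xy}\le1.$$

By Lemma 1,

$$1-F_k(\rho)\le\frac{4(1-\rho)}{\log\frac2{k(1-\rho)}}\qquad\text{if }k(1-\rho)\le\frac18.\tag{23}$$

### 7.4 Proof of Theorems 1 and 2

Theorem 2 follows from Lemma 3, Lemma 8 and Example 1.

For Theorem 1, Lemmas 3–5 give $F_k(\rho)\le C(\rho+\sqrt{\rho/k})$. The matching lower bound follows from (19) and (21).

Put $\delta=1-\rho$. The upper bound on $1-F_k(\rho)$ is (23) when $k\delta\le1/8$. Otherwise it follows from (19), which gives $1-F_k(\rho)\le\delta$.

For the lower bound, let $\rho^*(P)\le\rho$ and $\eta=1-\lambda_k(P)$. Lemma 6 gives $\eta>0$ and

$$\delta\le C\eta\log\big(e+1/(k\eta)\big).$$

If $k\eta\ge1$, then $\eta\ge c\delta$. Otherwise $k\delta\le C\sqrt{k\eta}$, so $\log(e+1/(k\eta))\le C\log(e+1/(k\delta))$. In both cases $\eta\ge c\delta/\log(e+1/(k\delta))$. ∎

## 8 Conclusion

We determined the worst-case loss of tree hashing up to absolute constants for every block length, and exactly in the limit of long blocks. Blocks of length of order $1/\rho$ are necessary and sufficient to stay within a constant factor of the optimal exponent. Blocks of length of order $1/(1-\rho)$ are necessary and sufficient to retain a constant fraction of the optimal saving. No source-independent block length guarantees an exponent below $2\rho/(1+\rho)$, because an optimal hash may have to balance opposite asymmetries at unrelated scales.

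These results concern the existence of good trees and do not bound the cost of finding their splits. We also do not know whether the error term $\sqrt{\log(2k)/k}$ in Theorem 2 is optimal.

## A Proof of Lemma 1

The argument follows [1]. For a leaf $o$, let $\alpha_o$ and $\beta_o$ be the probabilities that both strings reach $o$ under $P$ and under $Q$.

Suppose that every split has $Z(\mu)\le1$. Induction on the tree gives $\sum_{o:\alpha_o>0}\alpha_o^\mu\beta_o^{1-\mu}\le1$. Hölder's inequality then gives $\alpha\le\beta^\ell$.

Conversely, suppose that some split has $Z(\mu)>1$. Replace each cell with $p_i=0$ by the cells $I_i\times\emptyset$ and $\emptyset\times J_i$. Then $\sum q_i=Z(0)<1$. By convexity there is $\mu_0\in[1,\mu)$ with $Z(\mu_0)=1$ and $Z'(\mu_0)>0$.

For cells with $p_i>0$, put $r_i=p_i/q_i$. The weights $q_ir_i^{\mu_0}$ form a probability distribution under which $\log r_i$ has positive mean. Use this split at every node, and stop when the product of the ratios first exceeds $e^T$ or the depth reaches $n$.

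By the law of large numbers, for large $n$ the leaves of the first kind have total weight between $1/2$ and $1$. The remaining leaves contribute at most $Z(0)^n$ to $\beta$. For large $n$, therefore,

$$\alpha\ge\tfrac12\big(e^T\max_i r_i\big)^{1-\mu_0},\qquad\beta\le2e^{-\mu_0T}.$$

Since $\mu_0-1<\ell\mu_0$, we have $\alpha>\beta^\ell$ for large $T$. Hence $\lambda(P)<\ell$. ∎
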